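\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\title{Deterministic adaptation to an unknown diagonal scaling has cubic
complexity for strongly monotone variational inequalities}
\author{Claude}
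\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive reflected gradient methods learn a scalar step size at almost no cost.
We determine the cost of learning one step size per coordinate by a
deterministic rule. Consider a variational inequality with a separable convex
term, whose operator is Lipschitz continuous and strongly monotone with
condition number $\kappa$ in an unknown diagonal metric. The weights of the
metric lie in $[1,\Lambda]$, the numbers $\kappa$ and $\Lambda$ are given, and
the operator is accessed only through its values. With the metric known, order
$\kappa\log(1/\eps)$ evaluations give relative accuracy $\eps$. We prove that
without it the deterministic complexity in high dimension is
$\kappa\min\{\Lambda,\kappa^2\}\log(1/\eps)$, up to logarithmic factors in
$\kappa$, $\Lambda$ and the dimension. Thus the condition number is cubed when
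$\Lambda\ge\kappa^2$. The lower bound holds for every deterministic method,
already on affine equations. The cubic upper bound is attained by a
coordinatewise reflected method without linesearch, whose displacements have a
capped growth rate. For $\Lambda\le\kappa^2$, the averaged proximal reflected
gradient method with a scalar step size is optimal up to logarithms. Random
probing achieves order $\kappa^2$ up to logarithms, so randomization gives a
polynomial speedup on this class.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the number of operator evaluations needed to solve the monotone
variational inequality (MVI)
\begin{equation}\label{mVI}
\text{find }\xs\in\R^d\quad\text{s.t.}\quad
g(x)-g(\xs)+\ip{F(\xs)}{x-\xs}\ge0\qquad\forall x\in\R^d,
\end{equation}
when the natural units of the variables are unknown. For a vector $h$ with
positive entries, put
\[
\|x\|_h^2=\sum_i h_ix_i^2,\qquad \|v\|_{h,*}^2=\sum_i v_i^2/h_i .
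\]
Given $\kappa,\Lambda\ge1$, our assumptions are the following.
\begin{itemize}
\item (C1) $g(x)=\sum_i g_i(x_i)$, where each $g_i:\R\to(-\infty,+\infty]$ is
proper, convex and lower semicontinuous.
\item (C2) $F:\R^d\to\R^d$, and there is $h\in[1,\Lambda]^d$ such that, for all
$x,y$,
\begin{equation}\label{class}
\|F(x)-F(y)\|_{h,*}\le\|x-y\|_h,\qquad
\ip{F(x)-F(y)}{x-y}\ge\kappa^{-1}\|x-y\|_h^2 .
\end{equation}
\item (C3) A method knows $g,\kappa,\Lambda$, but not $h$. It learns about $F$
only by evaluating it at points of its choice.
\end{itemize}
Under (C1) and (C2), problem \eqref{mVI} has a unique solution. From a starting
point $x_0\in\dom g$, we seek a point $\hat x$ with
\begin{equation}\label{goal}
\|\hat x-\xs\|_h\le\eps\|x_0-\xs\|_h .
\end{equation}
The numbers $1/h_i$ are, up to a constant, the step sizes that one would like to
use. The case of interest is $\Lambda\gg\kappa$. It arises, for example, in
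equilibrium models whose players have costs of very different curvature.

\subsection{Related methods}

Several methods for \eqref{mVI} use one value of $F$ and one proximal step per
iteration. They include the projected reflected gradient method \cite{Mal15},
the forward-reflected-backward method \cite{MT20} and the golden ratio algorithm
\cite{Mal20,ABM23}. Chang, Li and Yang \cite{CLY26} analyze the averaged
proximal reflected gradient (aPRG) method
\begin{equation}\label{aprg}
y_{n+1}=\prox_{\tau g}\bigl(x_n-\tau F(y_n)\bigr),\qquad
x_{n+1}=\tfrac12(x_n+y_{n+1}).
\end{equation}
When run in a known metric $h$, it reaches \eqref{goal} in
$O(\kappa\log(1/\eps))$ iterations; see Proposition~\ref{prop:aprg}. This order
is optimal \cite{ZHZ22}.

A scalar step size need not be known in advance. Rules that estimate it without
linesearch appear in \cite{Mal20,ABM23,OTL26,STV26}. The closed-form rule of
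\cite{CLY26} is designed to relax the cap on the growth of the step size. All
these rules are deterministic and give the same step to every coordinate.

Coordinatewise step sizes are standard in online learning \cite{DHS11,SM10}, and
AdaGrad-type methods are available for MVIs \cite{EN22}. Comparisons with the
best diagonal metric have mostly concerned minimization. Multidimensional
backtracking \cite{KPSH23} contracts the objective gap by the factor
$1-1/(\sqrt{2d}\,\kappa)$ per accepted step. Online scaling \cite{GCYU24}
approaches the rate of optimally preconditioned gradient descent asymptotically.
Deterministic minimization in an unknown diagonal metric is also considered in
\cite{TPKO26}. For a symmetric positive definite matrix, Jambulapati et al.\
\cite{JLMSST23} show that Jacobi scaling has condition number at most
$\kappa^2$, and they compute nearly optimal scalings by a randomized algorithm.

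\subsection{Motivation and contributions}

The success of the scalar rule in \cite{CLY26} suggests giving each coordinate
its own rule. One would hope to approach the complexity $\kappa\log(1/\eps)$
with at most logarithmic dependence on $d$ and $\Lambda$. Our main theorem
identifies what a deterministic method can achieve.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for
$0<\eps\le1/16$.
\begin{itemize}
\item[(a)] Under (C1)--(C3), a deterministic method reaches \eqref{goal} with at
most
\[
C\min\Bigl\{\kappa\Lambda\log\frac{\Lambda}{\eps},\ \
\kappa^3\log^2(2\kappa\Lambda d)\log\frac1\eps\Bigr\}
\]
evaluations of $F$.
\item[(b)] Let $\kappa,\Lambda\ge C$. There is a dimension
$d\le(\kappa/\eps)^C$ with the following property. For every deterministic
method that uses at most
\[
c\,\frac{\kappa\min\{\Lambda,\kappa^2\}}{\log^2\kappa}\,\log\frac1\eps
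\]
evaluations, there are an affine $F$ and an $h\in[1,\Lambda]^d$ satisfying
\eqref{class} for which \eqref{goal} fails, with $g=0$ and $x_0=0$.
\end{itemize}
\end{theorem}

The contributions behind this statement are as follows.
\begin{itemize}
\item[(i)] We give a coordinatewise method without linesearch that attains the
cubic bound. It caps the growth of each displacement, but lets the displacement
collapse in a single step. This controls the error of the reflected step in all
diagonal metrics at once.
\item[(ii)] We prove a lower bound that matches up to logarithms. It makes no
span or memory assumption, so it covers every deterministic coordinatewise or
variable-metric version of the rules above. The hard operator is a chain of
binary trees whose coordinates can be told apart only in depth-first order.
\item[(iii)] Two consequences follow. For $\Lambda\le\kappa^2$, aPRG with a
scalar step is optimal among deterministic methods, up to logarithms. For
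$\Lambda\ge\kappa^2$, deterministic methods are slower than randomized ones by a
factor of at least $\kappa$, again up to logarithms.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects four elementary facts.
Section~\ref{sec:method} presents the coordinatewise method and proves its rate.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:compare} treats
scalar and randomized step sizes, and Section~\ref{sec:concl} lists the
remaining questions.

\section{Assumptions and preliminaries}\label{sec:prelim}

The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean, and
$\ip{x}{y}_h=\sum_ih_ix_iy_i$. We abbreviate $\|\cdot\|_{h,*}$ to $\|\cdot\|_*$.
We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and $\one_S$ for the indicator
vector of a set $S$. The restriction of $z$ to $S$ is $z_S$. The letters $c,C$
denote absolute constants.

A deterministic method chooses each query point, and its output, as an arbitrary
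function of the known data and the previous values of $F$. Only evaluations of
$F$ are counted. In particular, for affine $F$ the method has no access to
matrix entries or to products with the transpose.

\begin{fact}\label{fact:plus}
For $a\in\R$ and $b>0$, we have $(a-b)^+\le a^2/(4b)$.
\end{fact}

\begin{fact}\label{fact:res}
Under (C1) and (C2), the residual $\rho(x)=\|x-\prox_g(x-F(x))\|$ satisfies
\[
\rho(x)\le3\Lambda\|x-\xs\|,\qquad \|x-\xs\|\le3\kappa\Lambda\rho(x).
\]
\end{fact}
\begin{proof}
In the Euclidean norm, $F$ is $\Lambda$-Lipschitz and $\kappa^{-1}$-strongly
monotone. The first bound follows from $\rho(\xs)=0$ and the nonexpansiveness of
$\prox_g$. For $y=\prox_g(x-F(x))$ we have $x-y+F(y)-F(x)\in(F+\partial g)(y)$.
Hence $\|y-\xs\|\le\kappa(1+\Lambda)\rho(x)$, which gives the second bound.
\end{proof}

The next fact is a rounding argument of the type used by Beck and Fiala
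\cite{BF81}.

\begin{fact}\label{fact:split}
Let $Z\subseteq\R^U$ be a subspace of dimension at most $\nu$ that contains
$\one_U$. Let $k$ be an integer with $2\nu^2\le k\le|U|/2$, and put $\pi=k/|U|$.
There is $S\subset U$ with $|S|=k$ such that the unit vector $e$ in the
direction of $\one_S-\pi\one_U$ satisfies
\[
|\ip{e}{z}|\le\nu\sqrt{2/k}\,\|z\|\quad\text{and}\quad
\|z_S\|^2\ge\frac\pi2\|z\|^2\qquad\forall z\in Z .
\]
\end{fact}
\begin{proof}
Put $\pi'=(k-\nu^2)/|U|\ge\pi/2$. Consider the polytope of all $t\in[0,1]^U$
with $\sum_it_iz_iz_i'=\pi'\ip{z}{z'}$ for all $z,z'\in Z$. It contains
$\pi'\one_U$ and is cut out by at most $\nu^2$ equations. So it has a vertex $t$
with at most $\nu^2$ fractional entries. Since $\sum_it_i=k-\nu^2$, the support
of $t$ lies in a set $S$ of size $k$. Then $\one_S\ge t$, which gives the second
inequality.

The entries of $\one_S-t$ lie in $[0,1]$ and sum to $\nu^2$, so
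$\|\one_S-t\|\le\nu$. Subtracting the mean does not increase this norm. For
$z\in Z$ we have $\ip tz=\pi'\ip{\one_U}{z}$, and therefore
\[
|\ip{\one_S-\pi\one_U}{z}|
=\bigl|\ip{\one_S-t-\nu^2|U|^{-1}\one_U}{z}\bigr|\le\nu\|z\|.
\]
Finally, $\|\one_S-\pi\one_U\|^2=k(1-\pi)\ge k/2$.
\end{proof}

\begin{fact}\label{fact:ext}
Let $0<\omega\le1$ and $0<h_i\le1/\omega$ for all $i$. Let $Y\subseteq W$ be
subspaces such that $\|u\|_*^2\le5\|u\|_h^2$ on $Y$. There is a linear map
$B:W\to W$ that is the identity on $Y$ and satisfies
\[
\ip{Bu}{u}\ge\omega\|u\|_h^2,\qquad |\ip{Bu}{u'}|\le6\|u\|_h\|u'\|_h
\qquad\forall u,u'\in W .
\]
\end{fact}
\begin{proof}
Let $\Pi$ be the $h$-orthogonal projection onto $Y$, and define $B$ by
\[
\ip{Bu}{u'}=\ip{\Pi u}{u'}-\ip{\Pi u'}{u-\Pi u}+\ip{u-\Pi u}{u'-\Pi u'}_h .
\]
For $u\in Y$ this equals $\ip u{u'}$. It is bounded by
$(2\sqrt5+1)\|u\|_h\|u'\|_h$. For $u'=u$ it equals
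$\|\Pi u\|^2+\|u-\Pi u\|_h^2\ge\omega\|u\|_h^2$.
\end{proof}

\section{A coordinatewise reflected method with capped growth}\label{sec:method}

The method works in epochs. Within an epoch, displacements from an anchor
$\bar x$ are measured on a logarithmic scale. For $\delta>0$, let
\[
\varphi(t)=\sign(t)\log\bigl(1+|t|/\delta\bigr),\qquad
\psi(t)=\int_0^t\varphi(s)\,ds .
\]

\vskip2mm\hrule\vskip1mm
\begin{algo}[Coordinatewise reflected method with capped growth]\label{alg}
\leavevmode
\begin{description}
\item[\it Require:] $\bar x\in\dom g$, and
$\eta=\frac1{225\kappa}$, $L=\log(5000\kappa^2\Lambda^4d)$,
$N=\lceil4L^2/\eta^3\rceil$.
\item[\it Step 0.] Set $\delta=\rho(\bar x)/(3\Lambda\sqrt{d\Lambda})$, and stop
if $\delta=0$. Set $x_{-1}=x_0=\bar x$, $z_0=0$, $\Gamma_0=\delta\one$ and
$n=1$.
\item[\it Step 1.] Compute $v_n=2F(x_{n-1})-F(x_{n-2})$ and, for every $i$,
\[
\Gamma_{n,i}=\Bigl(\Gamma_{n-1,i}^2+\eta^{-1}\bigl(v_{n,i}-F_i(\bar x)\bigr)^2\Bigr)^{1/2}.
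\]
\item[\it Step 2.] For every $i$, let $x_{n,i}$ minimize
\[
(v_{n,i}-\Gamma_{n-1,i}z_{n-1,i})\,t+g_i(t)+\Gamma_{n,i}\,\psi(t-\bar x_i)
\]
over the interval
\[
I_{n,i}=\{t:\ -z_{n-1,i}^--\eta\le\varphi(t-\bar x_i)\le z_{n-1,i}^++\eta\},
\]
and set $z_{n,i}=\varphi(x_{n,i}-\bar x_i)$.
\item[\it Step 3.] If $n<N$, increase $n$ by one and go to Step 1. Otherwise
replace $\bar x$ by $\frac1N\sum_{n=1}^Nx_n$ and go to Step 0.
\end{description}
\end{algo}
\hrule\vskip3mm

\begin{rem}[Step sizes]
If $g=0$, then $z_{n,i}$ is the number
$(\Gamma_{n-1,i}z_{n-1,i}-v_{n,i})/\Gamma_{n,i}$ clipped to an interval. A box
constraint adds one more clipping. Coordinate $i$ therefore has the local step
size $(\delta+|x_{n,i}-\bar x_i|)/\Gamma_{n,i}$. In general, an iteration needs
one new value of $F$ and $d$ scalar convex minimizations.
\end{rem}

\begin{rem}[Origin of the ingredients]
The reflected value $v_n$ is that of \cite{MT20}, and $\Gamma_n$ is an AdaGrad
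accumulator \cite{DHS11,SM10}. Regularizers like $\psi$ are familiar from
exponentiated and parameter-free online learning \cite{GHS20,JC22}. Carrying
over the dual variable $\Gamma_{n-1}z_{n-1}$ is the stabilization of
\cite{FHPF22}. The role of the one-sided cap is explained by Lemma~\ref{lem:move}.
\end{rem}

\subsection{Basic properties of the generated sequences}

Fix an epoch and translate so that $\bar x=0$. Write $F_n=F(x_n)$,
$F^\star=F(\xs)$ and
\[
D=\|\xs\|_h,\qquad M=\sum_{n=1}^N\|x_n-\xs\|_h^2,\qquad
e_n=v_n-F_0,\qquad s=F^\star-F_0 .
\]
Fact~\ref{fact:res}, the bound $\|s\|\le\Lambda\|\xs\|$ and the choice of
$\delta$ and $L$ give
\begin{equation}\label{scales}
\delta^2d\Lambda\le D^2,\qquad |\varphi(\xs_i)|\le L,\qquad
\frac{2|s_i|}{\eta\delta}\le e^L .
\end{equation}
The first lemma bounds the movement of the iterates in the unknown metric.

\begin{lem}\label{lem:move}
We have
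$\displaystyle\|x_N\|_h^2+\sum_{n=1}^N\|x_n-x_{n-1}\|_h^2\le6\eta\,(4M+7ND^2)$.
\end{lem}
\begin{proof}
Fix a coordinate and omit its index. Let $X_n$ be either $\delta+x_n^+$ or
$\delta+x_n^-$. The cap gives $X_{n-1}\ge e^{-\eta}X_n$. Hence
\[
(X_n-X_{n-1})^2=X_{n-1}^2-X_n^2+2X_n(X_n-X_{n-1})\le X_{n-1}^2-X_n^2+2\eta X_n^2 .
\]
Since $X_N\ge X_0=\delta$, summation shows that both $\sum_n(X_n-X_{n-1})^2$ and
$X_N^2-\delta^2$ are at most $2\eta\sum_nX_n^2$. Now $x_n$ is the difference of
the two choices of $X_n$, and their squares sum to at most $2x_n^2+3\delta^2$.
Thus
\[
x_N^2+\sum_n(x_n-x_{n-1})^2\le6\eta\sum_n(2x_n^2+3\delta^2).
\]
Multiply by $h_i$ and sum over $i$. The claim follows from \eqref{scales} and
$\sum_n\|x_n\|_h^2\le2M+2ND^2$.
\end{proof}

The second lemma bounds the regret in each coordinate, including the loss caused
by the cap.

\begin{lem}\label{lem:regret}
For every $i$,
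\[
\sum_{n=1}^N(v_{n,i}-F_i^\star)(x_{n,i}-\xs_i)\le
|\xs_i|\Bigl(2L\,\Gamma_{N,i}+\frac{3L^2|s_i|}{\eta}\Bigr).
\]
\end{lem}
\begin{proof}
Omit $i$ and write $u=\xs_i$. By symmetry we may assume $u\ge0$. Put
$\theta_n=\Gamma_nz_n$ and $w_n=\theta_{n-1}-\theta_n$. The point $0\in\dom g$
is interior to $I_n$, so optimality in Step 2 gives
\[
w_n=v_n+\xi_n+\lambda_n,\qquad \xi_n\in\partial g(x_n),
\]
where $\lambda_n$ is normal to $I_n$ at $x_n$. Also $-F^\star\in\partial g(u)$.

We start with the standard be-the-leader estimate. The maximum
$\Phi_n=\max_t\{\theta_nt-\Gamma_n\psi(t)\}$ is attained at $x_n$. Since
$\psi\ge0$ and $\Gamma_{n-1}\le\Gamma_n$, we have $w_nx_n\le\Phi_{n-1}-\Phi_n$.
Using $\Phi_0=0$ and $\sum_nw_n=-\theta_N$, we obtain
\begin{equation}\label{btl}
\sum_nw_n(x_n-u)\le\theta_Nu-\Phi_N\le\Gamma_N\psi(u)\le L\Gamma_Nu .
\end{equation}

Call $n$ \emph{blocked} if $x_n$ is the right endpoint of $I_n$ and $x_n<u$. If
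$n$ is not blocked, then $\lambda_n(x_n-u)\ge0$. Monotonicity of $\partial g$
then yields $(v_n-F^\star-w_n)(x_n-u)\le0$. If $n$ is blocked, then
$z_n=z_{n-1}^++\eta$, so $w_n\le-\eta\Gamma_n$ and $0<u-x_n\le u$. Since
$v_n-F^\star=e_n-s$, it follows that
\begin{equation}\label{blocked}
(v_n-F^\star-w_n)(x_n-u)\le
u\bigl(|e_n|-\tfrac12\eta\Gamma_n\bigr)^++u\bigl(s-\tfrac12\eta\Gamma_n\bigr)^+ .
\end{equation}
By Step 1,
\begin{equation}\label{acc}
e_n^2/\Gamma_n=\eta(\Gamma_n^2-\Gamma_{n-1}^2)/\Gamma_n\le2\eta(\Gamma_n-\Gamma_{n-1}).
\end{equation}
With Fact~\ref{fact:plus}, this shows that the first terms on the right of
\eqref{blocked} sum to at most $u\Gamma_N$.

The second terms vanish unless $\eta\Gamma_n<2s$. Suppose this holds for some
$n\le N$, and let $n_0$ be the last such index. We count the blocked indices up
to $n_0$. Let $\zeta_n$ be the projection of $z_n$ onto $[0,\varphi(u)]$. At a
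blocked index, $\zeta_n=\zeta_{n-1}+\eta$. At every other index,
\begin{equation}\label{zeta}
\zeta_n\ge\zeta_{n-1}-L\Bigl(1-\frac{\Gamma_{n-1}}{\Gamma_n}\Bigr)
-\frac{(|e_n|-s)^+}{\Gamma_n}.
\end{equation}
Indeed, this is trivial if $x_n\ge u$ or $z_{n-1}\le0$. Otherwise
$\lambda_n\le0$ and $\xi_n\le-F^\star$, so $w_n\le e_n-s$. Then \eqref{zeta}
follows from $\zeta_n\ge z_n=(\Gamma_{n-1}z_{n-1}-w_n)/\Gamma_n$,
$z_{n-1}\ge\zeta_{n-1}$ and $\zeta_{n-1}\le L$.

By \eqref{scales}, Fact~\ref{fact:plus} and \eqref{acc},
\[
\sum_{n\le n_0}\Bigl(1-\frac{\Gamma_{n-1}}{\Gamma_n}\Bigr)\le\log\frac{\Gamma_{n_0}}\delta\le L,
\qquad
\sum_{n\le n_0}\frac{(|e_n|-s)^+}{\Gamma_n}\le\frac{\eta\Gamma_{n_0}}{2s}\le1 .
\]
Since $\zeta_0=0$ and $\zeta_{n_0}\le L$, at most
$(L+L^2+1)/\eta\le3L^2/\eta$ indices up to $n_0$ are blocked. Each contributes
at most $us$ through the second term of \eqref{blocked}. Adding these bounds to
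\eqref{btl} proves the lemma.
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{thm:upper}
Under (C1) and (C2), every epoch of Algorithm~\ref{alg} reduces
$\|\bar x-\xs\|_h$ by at least one half. Hence, for $\eps\le1/2$, the algorithm
reaches \eqref{goal} with
$O\bigl(\kappa^3\log^2(2\kappa\Lambda d)\log(1/\eps)\bigr)$ evaluations.
\end{theorem}
\begin{proof}
Let $\Delta_n=F_n-F_{n-1}$. Then $\Delta_0=0$ and
$F_n-v_n=\Delta_n-\Delta_{n-1}$. Summation by parts, \eqref{class} and
Lemma~\ref{lem:move} give
\begin{align*}
\sum_{n=1}^N\ip{F_n-v_n}{x_n-\xs}
&=\ip{\Delta_N}{x_N-\xs}-\sum_{n=1}^{N-1}\ip{\Delta_n}{x_{n+1}-x_n}\\
&\le\tfrac12\|x_N-\xs\|_h^2+\sum_{n=1}^N\|x_n-x_{n-1}\|_h^2\\
&\le D^2+24\eta M+42\eta ND^2 .
\end{align*}
Next, $\|e_n\|_*\le2\|x_{n-1}\|_h+\|x_{n-2}\|_h$. Therefore
\[
\|\Gamma_N\|_*^2\le\delta^2d+\frac9\eta\sum_{n=1}^N\|x_n\|_h^2\le\frac{19}\eta(M+ND^2).
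\]
Sum Lemma~\ref{lem:regret} over $i$. The Cauchy--Schwarz inequality,
$\|s\|_*\le D$ and Young's inequality yield
\[
\sum_{n=1}^N\ip{v_n-F^\star}{x_n-\xs}\le2LD\|\Gamma_N\|_*+\frac{3L^2D^2}\eta
\le\eta(M+ND^2)+\frac{22L^2D^2}{\eta^2}.
\]
By strong monotonicity, the two sums just estimated add up to at least
$M/\kappa=225\eta M$. Consequently,
\[
200\,\eta M\le43\,\eta ND^2+23L^2D^2/\eta^2 .
\]
Since $N\ge4L^2/\eta^3$, we get $M/N\le D^2/4$. By convexity, the new anchor
lies in $\dom g$ and is within $h$-distance $D/2$ of $\xs$.
\end{proof}

\section{A lower bound for deterministic methods}\label{sec:lower}

We first build an operator from a layout of hidden groups of coordinates. We
then choose the layout in response to the queries of a given method, following
the resisting-oracle principle of Nemirovsky \cite{Nem92}. The usual rotations
are not available here, because the good metric must remain diagonal. The
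notation of this section is independent of Section~\ref{sec:method}.

\subsection{An operator on a chain of trees}

Fix integers $p,K\ge1$, and let
\begin{equation}\label{param}
\ell=p2^p,\qquad \omega=\frac1{32\ell},\qquad 0<\alpha\le\omega,\qquad
\gamma=(p+1)\alpha,\qquad q=\sqrt{1-\gamma}.
\end{equation}
Let $r$ be a multiple of $2/\omega$. Take $2K$ complete binary trees of depth
$p$, with roots $o_1,\dots,o_{2K}$. A node $v$ has depth $|v|$ and root $o(v)$.
An inner node $v$ has children $v1$ and $v2$.

Each node owns a block $U_v$ of coordinates. A \emph{layout} consists of signs
$\sigma\in\{\pm1\}^d$ and a partition of each $U_v$ into \emph{stiff} groups
$S_{v,1},\dots,S_{v,\ell_v}$ and one \emph{soft} group $S_{v,\ell_v+1}$. The
sizes $|S_{v,i}|=r\omega_{v,i}$ are prescribed:
\begin{itemize}
\item every soft group has $\omega_{v,\ell_v+1}=1$;
\item an inner node has $\ell_v=2$ and $\omega_{v,1}=\omega_{v,2}=2^{|v|}\omega$;
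\item a leaf has $\ell_v=\ell$, $\omega_{v,i}=\omega$ for $i<\ell$, and
$\omega_{v,\ell}=2^p\omega$.
\end{itemize}
The last stiff weight of any node is $2^{|v|}\omega$, and its stiff weights sum
to at most $1/16$. The metric, which will be rescaled at the end, is
\begin{equation}\label{metric}
h=1/\omega\ \text{ on stiff groups},\qquad
h=2^{-|v|}\ \text{ on the soft group of }v .
\end{equation}

Let $w_{v,i}=\sigma\one_{S_{v,i}}/\sqrt r$, with the product taken entrywise.
Let $V$ be the span of these vectors, and let $W_v$ be the orthogonal complement
of $V\cap\R^{U_v}$ in $\R^{U_v}$. The decomposition
$\R^d=V\oplus\bigoplus_vW_v$ is orthogonal for both inner products. Define the
linear forms
\begin{gather*}
\xi_{v,i}(x)=\ip{w_{v,i}}{x}/\omega_{v,i},\qquad \xi_{v,0}=0,\qquad
f_{v,i}=\xi_{v,i}-\xi_{v,i-1},\\
y_v=\xi_{v,\ell_v+1},\qquad a_v=f_{v,\ell_v+1},\qquad
b_v=\sum_{i=1}^{\ell_v+1}\omega_{v,i}\xi_{v,i}.
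\end{gather*}
For $x\in V$ we have
\begin{equation}\label{hnorm}
\|x\|_h^2=\sum_v\bigl(2^{-|v|}y_v^2+T_v/\omega\bigr),\qquad
T_v:=\sum_{i\le\ell_v}\omega_{v,i}\xi_{v,i}^2 .
\end{equation}

For an inner node $v$, view $f_{v,i}$ as a flow to the child $vi$, $i=1,2$. Put
$\fout_v=f_{v,1}+f_{v,2}$ at inner nodes and $\fout_v=0$ at leaves. With
$a_{o_0}=0$, put
\[
\fin_{vi}=f_{v,i},\qquad \fin_{o_t}=qa_{o_{t-1}}-a_{o_t},\qquad
\chi_v=\fout_v-\fin_v .
\]
A prime on a form means that it is evaluated at $x'$. Define $A:V\to V$ by
\begin{equation}\label{defA}
\begin{aligned}
\ip{Ax}{x'}={}&\sum_v\chi_vb_v'
+\sum_{v\text{ inner}}\Bigl[\sum_{i=1}^2(a_{vi}-a_v)f_{v,i}'-f_{v,2}f_{v,1}'\Bigr]\\
&+\sum_{v\text{ leaf}}\sum_{i=1}^\ell
\Bigl[8f_{v,i}+\frac2\ell(\xi_{v,i}-\xi_{v,\ell})\Bigr]\xi_{v,i}'
+\alpha\sum_v2^{-|v|}(a_v-a_{o(v)})a_v' .
\end{aligned}
\end{equation}
Let $x^\circ\in V$ vanish on the stiff groups and have $y_v=q^t$ throughout tree
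$t$. At $x=x^\circ$, every coefficient in \eqref{defA} vanishes except
$\chi_{o_1}=q$. Thus
\begin{equation}\label{sol}
Ax^\circ=b^\circ:=q\,\sigma\one_{U_{o_1}}/\sqrt r .
\end{equation}

\begin{rem}[The three factors]
We will take $1/\alpha$ of order $\kappa$, and also $\ell$ of order $\kappa$
when $\Lambda$ is large. A leaf then takes about $\kappa$ queries to uncover.
Up to logarithms, a tree has $\kappa$ leaves, and $x^\circ$ decays by a constant
factor over $\kappa$ trees. The binary branching lets the soft weights decrease
to about $1/\kappa$ while a flow from a root to a leaf crosses only $p$ edges.
\end{rem}

\subsection{Basic properties of the operator}

\begin{lem}\label{lem:cond}
For every layout and all $x,x'\in V$,
\[
\ip{Ax}{x}\ge\frac\alpha4\|x\|_h^2,\qquad |\ip{Ax}{x'}|\le C\|x\|_h\|x'\|_h .
\]
\end{lem}
\begin{proof}
\emph{Strong monotonicity.} We have $y_v=a_v+\fout_v$ at inner nodes and
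$y_v=a_v+\xi_{v,\ell}$ at leaves. In a single tree with root $o$, each edge flow
leaves one node and enters another. This gives
\begin{align*}
\sum_v\chi_va_v+\sum_{v\text{ inner}}\sum_{i=1}^2(a_{vi}-a_v)f_{v,i}&=-a_o\fin_o,\\
\sum_v\chi_v\fout_v-\sum_{v\text{ inner}}f_{v,1}f_{v,2}
&=\tfrac12\sum_v\chi_v^2-\tfrac12\fin_o^2 .
\end{align*}
The second identity uses $2\chi_v\fout_v=\chi_v^2+\fout_v^2-\fin_v^2$. For
$o=o_t$ we have
$-a_o\fin_o-\frac12\fin_o^2=\frac12(a_{o_t}^2-q^2a_{o_{t-1}}^2)$. The sum of
these root terms over $t$ is at least $\frac\gamma2\sum_ta_{o_t}^2$.

Since $\sum_v2^{-|v|}=p+1$ in each tree, the last sum in \eqref{defA} is at
least
\[
\frac\alpha2\sum_v2^{-|v|}a_v^2-\frac\gamma2\sum_ta_{o_t}^2 .
\]
At a leaf, $\sum_{i\le\ell}f_{v,i}\xi_{v,i}\ge\frac12\xi_{v,\ell}^2$ and
$2(\xi_{v,i}-\xi_{v,\ell})\xi_{v,i}\ge\xi_{v,i}^2-\xi_{v,\ell}^2$. Collecting
terms, we obtain
\begin{align*}
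\ip{Ax}{x}\ge{}&\frac12\sum_v\chi_v^2+\frac\alpha2\sum_v2^{-|v|}a_v^2
+\sum_v\chi_v\sum_{i\le\ell_v}\omega_{v,i}\xi_{v,i}\\
&+\sum_{v\text{ leaf}}\Bigl(\chi_v\xi_{v,\ell}+3\xi_{v,\ell}^2
+\frac1\ell\sum_{i\le\ell}\xi_{v,i}^2\Bigr).
\end{align*}
The cross terms satisfy
\[
\Bigl|\chi_v\sum_{i\le\ell_v}\omega_{v,i}\xi_{v,i}\Bigr|
\le\tfrac14|\chi_v|\sqrt{T_v}\le\tfrac18(\chi_v^2+T_v),\qquad
|\chi_v\xi_{v,\ell}|\le\tfrac18\chi_v^2+2\xi_{v,\ell}^2 .
\]
At a leaf, $\xi_{v,\ell}^2+\ell^{-1}\sum_{i\le\ell}\xi_{v,i}^2\ge2T_v$.
Therefore
\begin{equation}\label{energy}
\ip{Ax}{x}\ge\frac14\sum_v\chi_v^2+2\sum_{v\text{ leaf}}T_v-\frac18\sum_vT_v
+\frac\alpha2\sum_v2^{-|v|}a_v^2 .
\end{equation}

Now let $v$ be inner and $i\in\{1,2\}$. The sum of $\chi_u$ over the subtree
rooted at $vi$ equals $-f_{v,i}$. There are fewer than $2^{p-|v|+1}$ nodes
strictly below $v$, so
\[
\xi_{v,i}^2\le2^{p-|v|+1}\sum_{u\text{ below }v}\chi_u^2 .
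\]
Each node has at most $p$ ancestors. Hence
\[
\sum_{v\text{ inner}}T_v\le4p2^p\omega\sum_u\chi_u^2=\frac18\sum_u\chi_u^2 .
\]
With \eqref{energy}, this gives
$\ip{Ax}{x}\ge\sum_vT_v+\frac\alpha2\sum_v2^{-|v|}a_v^2$. On the other hand,
$y_v^2\le2a_v^2+2T_v/\omega$. By \eqref{hnorm},
$\|x\|_h^2\le\sum_v(2\cdot2^{-|v|}a_v^2+3T_v/\omega)$. Since $\alpha\le\omega$,
the first assertion follows.

\emph{Boundedness.} Put $R_v=\|x_{U_v}\|_h$. By \eqref{hnorm}, every node
satisfies $|a_v|,|b_v|\le2\cdot2^{|v|/2}R_v$. An inner node satisfies
$|f_{v,1}|,|f_{v,2}|\le2\cdot2^{-|v|/2}R_v$. A leaf satisfies
$\sum_{i\le\ell}\xi_{v,i}^2\le R_v^2$. It follows that
\[
|\chi_v|\le C2^{-|v|/2}(R_v+R_u),
\]
where $u$ is the parent of $v$, or the preceding root if $v$ is a root. For
$v=o_1$ the term $R_u$ is absent.

The growing powers of $2$ are thus cancelled in the first three sums of
\eqref{defA}. These sums are bounded by $C\sum R_uR_v'$, taken over equal or
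adjacent nodes, where consecutive roots count as adjacent. Each node has at most
four neighbors, so this is at most $C\|x\|_h\|x'\|_h$. In a tree with root $o$,
the last sum is at most
\[
4\alpha\sum_vR_vR_v'+4\alpha\sqrt{p+1}\,R_o\Bigl(\sum_vR_v'^2\Bigr)^{1/2}.
\]
Since $\alpha\sqrt{p+1}\le1$, the second assertion follows.
\end{proof}

We disclose the layout one \emph{item} at a time. Item $(v,1)$ is the sign
vector on $U_v$. For $1\le i\le\ell_v$, item $(v,i+1)$ is the set $S_{v,i}$. The
last item of a node also determines its soft group. The items of a subtree are
ordered recursively by
\[
\mathcal L(v)=
\begin{cases}
(v,1),\ \mathcal L(v1),\ (v,2),\ \mathcal L(v2),\ (v,3)&\text{if $v$ is inner},\\
(v,1),\ (v,2),\ \dots,\ (v,\ell+1)&\text{if $v$ is a leaf}.
\end{cases}
\]
The full list is $\mathcal L(o_1),\dots,\mathcal L(o_{2K})$. Let $j(v,i)$ be the
position of item $(v,i)$.

Attach to $(v,1)$ the unit vector in the direction of $\sigma\one_{U_v}$. Attach
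to $(v,i+1)$ the unit vector in the direction of
\begin{equation}\label{helmert}
\sigma\Bigl(\one_S-\frac{|S|}{|U|}\one_U\Bigr),\qquad
S=S_{v,i},\quad U=U_v\setminus\bigcup_{k<i}S_{v,k}.
\end{equation}
In list order, these vectors form an orthonormal basis $e_1,e_2,\dots$ of $V$.
The vector $e_j$ depends only on the first $j$ items. Let
$V_j=\operatorname{span}\{e_1,\dots,e_j\}$.

\begin{lem}\label{lem:chain}
The matrix of $A$ in the basis $(e_j)$ does not depend on the layout, and
$AV_j\subseteq V_{j+1}$ for all $j<\dim V$.
\end{lem}
\begin{proof}
The coefficients of every form in \eqref{defA} with respect to $(e_j)$ depend
only on the parameters \eqref{param}. This proves the first assertion.

For the second, note three facts. The form $f_{v,i}$ vanishes on $V_j$ when
$j<j(v,i)$. The vector representing $b_v$ lies in $V_{j(v,1)}$. For
$i\le\ell_v$, the vectors representing $\xi_{v,i}$ and $f_{v,i}$ lie in
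$V_{j(v,i+1)}$. Let $x\in V_j$, and consider the four sums in \eqref{defA}.
\begin{itemize}
\item If $\chi_v(x)\ne0$, then $j\ge j(v,1)-1$. Indeed, the only form in
$\chi_v$ that belongs to another node is the flow from the parent, or the form
$a$ of the preceding root. Its item immediately precedes $(v,1)$.
\item If $a_{vi}(x)-a_v(x)\ne0$, then $j\ge j(v,i+1)-1$, because the last item
of $vi$ immediately precedes $(v,i+1)$. If $f_{v,2}(x)\ne0$, then $j\ge j(v,2)$.
\item At a leaf, the coefficient of $\xi'_{v,i}$ is a combination of
$f_{v,i},\dots,f_{v,\ell}$. If it is nonzero, then $j\ge j(v,i)=j(v,i+1)-1$.
\item If $a_v(x)-a_{o(v)}(x)\ne0$, then all items of $v$ have position at most
$j$.
\end{itemize}
In each case the corresponding primed form is represented by a vector of
$V_{j+1}$.
\end{proof}

\subsection{The resisting oracle}

It remains to define the operator on the spaces $W_v$. A multiple of
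$\operatorname{diag}(h)$ would disclose the groups in one generic query. We
instead answer with the identity until a block is fully disclosed, and then use
Fact~\ref{fact:ext} to make these answers consistent with $h$. This step relies
on the method being deterministic.

\begin{lem}\label{lem:oracle}
Let $N=K2^p\ell$ and $0<\beta<1$. One can choose $r$, depending only on
$p,K,\beta$ and bounded by a polynomial in $\ell,K,1/\beta$, so that the
following holds. For every deterministic method with $N$ queries, there are a
layout and linear maps $\widehat A,E$ on $\R^d$ such that:
\begin{itemize}
\item[(i)] $\widehat A$ extends $A$, and the inequalities of
Lemma~\ref{lem:cond} hold for $\widehat A$ on all of $\R^d$;
\item[(ii)] $\|Ex\|_*\le\beta\|x\|_h$ for all $x$;
\item[(iii)] on $F(x)=(\widehat A+E)x-b^\circ$, the output $\hat x$ satisfies
$\|Q\hat x\|_h\le\beta\|\hat x\|_h$, where $Q$ is the orthogonal projection onto
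the part of $V$ in the last $K$ trees.
\end{itemize}
\end{lem}
\begin{proof}
Treat the output as query $N+1$. Let $Z_j$ be the span of the first $j$ queries,
with $Z_j=Z_{N+1}$ for $j>N+1$. Let $z_j$ be a unit vector in $Z_j$ orthogonal
to $Z_{j-1}$, or zero if there is none. Let $P_j$, $P_V$ and $P_{W_v}$ be the
orthogonal projections onto $V_j$, $V$ and $W_v$. Put $\nu=N+2$, assume
$r\omega\ge2\nu^2$, and set $\beta_0=\nu\sqrt{2/(r\omega)}$.

\emph{Choice of the items.} Fix item $1$ arbitrarily. It determines $b^\circ$.
Once $Z_j$ is known, choose item $j+1$ by Fact~\ref{fact:split}, as follows.
\begin{itemize}
\item For a sign item, take $U=U_v$ and $k=|U|/2$. Use the space spanned by
$\one_U$ and the vectors $z_U$, $z\in Z_j$. Set $\sigma=2\one_S-\one_U$ on $U$.
\item For a group item, take $U$ as in \eqref{helmert} and $k=r\omega_{v,i}$.
Use the space spanned by $\one_U$ and the vectors $(\sigma z)_U$, $z\in Z_j$.
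\end{itemize}
In both cases $r\omega\le k\le|U|/2$, and so
\begin{equation}\label{flat}
|\ip{e_{j+1}}{z}|\le\beta_0\|z\|\qquad\forall z\in Z_j .
\end{equation}

\emph{Completion of a block.} Let $J_v$ be the position of the last item of $v$.
When this item has been chosen, put $Y_v=P_{W_v}Z_{J_v-1}$. Let $S$ and $S'$ be
the last stiff group and the soft group of $v$. Take $u=P_{W_v}z$ with
$z\in Z_{J_v-1}$.

Choose the scalar $t$ for which $\tilde z=z-t\sigma$ agrees with $u$ on $S$. On
each group, $u$ is the shortest vector of the form $z-t'\sigma$. Hence
$\|u_{S'}\|\le\|\tilde z_{S'}\|$. The vector $(\sigma\tilde z)_{S\cup S'}$ lies
in the space used to choose $S$, and there $\pi\ge2^{|v|}\omega/2$. The second
inequality of Fact~\ref{fact:split} gives
\[
2^{|v|}\|u_{S'}\|^2\le2^{|v|}\|\tilde z_{S\cup S'}\|^2
\le\frac4\omega\|u_S\|^2\le4\|u\|_h^2 .
\]
The stiff groups contribute at most $\|u\|_h^2$ to $\|u\|_*^2$. Thus
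$\|u\|_*^2\le5\|u\|_h^2$ on $Y_v$. At this moment we fix a map $B_v:W_v\to W_v$
as in Fact~\ref{fact:ext}. It is the identity on $Y_v$.

\emph{The answers.} After choosing item $j+1$, where $j\le N$, assign to $z_j$
the image
\[
u_j=AP_jz_j+\sum_{v:\,J_v\le j}B_vP_{W_v}z_j+\sum_{v:\,J_v>j}(z_j-P_jz_j)_{U_v}.
\]
By Lemma~\ref{lem:chain}, this uses only choices already made. If query $j$ is
$\sum_{i\le j}t_iz_i$, answer $\sum_{i\le j}t_iu_i-b^\circ$.

\emph{Consistency.} After the run, choose the remaining items and maps $B_v$ by
the same rules. Put
\[
\widehat A=AP_V+\sum_vB_vP_{W_v}.
\]
Assertion (i) follows from Lemma~\ref{lem:cond}, Fact~\ref{fact:ext} and the
orthogonality of the decomposition of $\R^d$.

If $J_v>j$, then $B_vP_{W_v}z_j=P_{W_v}z_j$. Moreover, $(P_V-P_j)z_j$ is
supported on the blocks with $J_v>j$. Therefore
\[
u_j-\widehat Az_j=(I-A)(P_V-P_j)z_j .
\]
Define $Ez_j=u_j-\widehat Az_j$ for $j\le N$, and $E=0$ on $Z_N^\perp$. Then $F$
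agrees with every answer, so the method has the same run on $F$. By
\eqref{flat}, in Euclidean norms,
\[
\|E\|\le(1+\|A\|)\sqrt{N\dim V}\,\beta_0,\qquad
\|Q\hat x\|\le\sqrt{\dim V}\,\beta_0\|\hat x\| .
\]
The second bound uses that the first $K$ trees contain at least $N+1$ items. The
numbers $N$, $\dim V$, $\|A\|$, $h_i$ and $1/h_i$ are all polynomially bounded
in $\ell$ and $K$. So a polynomially large $r$ gives (ii) and (iii).
\end{proof}

\subsection{Complexity result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $C_0$ be an absolute constant that exceeds the bound on $\widehat A$ in
Lemma~\ref{lem:oracle}(i) by at least one. Put $\alpha=8C_0/\kappa$. Let $p\ge1$
be the largest integer for which $\ell=p2^p$ satisfies
\[
32\ell\,2^p\le\Lambda\qquad\text{and}\qquad32\ell\alpha\le1 .
\]
It exists when $\kappa$ and $\Lambda$ exceed an absolute constant. We have
$p\le\log_2\kappa$, and maximality gives
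$2^p\ell\ge c\min\{\Lambda,\kappa^2/p\}$.

Set $K=\lfloor\gamma^{-1}\log(1/(4\eps))\rfloor$. Since $\gamma\le1/2$ and
$\eps\le1/16$,
\[
q^K\ge e^{-\gamma K}\ge4\eps,\qquad
N=K2^p\ell\ge c\,\frac{\kappa\min\{\Lambda,\kappa^2\}}{\log^2\kappa}\log\frac1\eps .
\]
A method with fewer than $N$ queries may be padded with dummy queries. Apply
Lemma~\ref{lem:oracle} with $\beta=\alpha\eps/8$, multiplying each answer by
$2^p/C_0$ before passing it to the method. The dimension is at most
$(\kappa/\eps)^C$ and does not depend on the method.

In the metric $h$, the resulting $F$ is $C_0$-Lipschitz and
$(\alpha/8)$-strongly monotone. Hence the operator $2^pF/C_0$ seen by the method
satisfies \eqref{class} for the metric $2^ph\in[1,\Lambda]^d$. This rescaling
changes neither the solution nor relative errors.

By \eqref{sol}, $F(x^\circ)=Ex^\circ$. So the zero $\xs$ of $F$ satisfies
\begin{equation}\label{near}
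\|\xs-x^\circ\|_h\le\frac8\alpha\|Ex^\circ\|_*\le\eps\|x^\circ\|_h .
\end{equation}
All trees have the same weights, which gives
\[
\|Qx^\circ\|_h^2=\frac{q^{2K}}{1+q^{2K}}\|x^\circ\|_h^2\ge8\eps^2\|x^\circ\|_h^2 .
\]
The projection $Q$ is also $h$-orthogonal, and $\beta\le\eps/4$. By
Lemma~\ref{lem:oracle}(iii),
\[
\|\hat x-x^\circ\|_h\ge\|Qx^\circ\|_h-\|Q\hat x\|_h
\ge2\sqrt2\,\eps\|x^\circ\|_h-\frac\eps4\bigl(\|x^\circ\|_h+\|\hat x-x^\circ\|_h\bigr).
\]
Thus $\|\hat x-x^\circ\|_h\ge\frac52\eps\|x^\circ\|_h$. Using \eqref{near}
twice, we conclude that
\[
\|\hat x-\xs\|_h\ge\tfrac32\eps\|x^\circ\|_h>\eps\|\xs\|_h .
\qedhere
\]
\end{proof}

\section{Comparison with scalar and randomized step sizes}\label{sec:compare}

The two propositions of this section are adaptations of known arguments. They
complete Theorem~\ref{thm:main}(a) and show the role of determinism in part (b).

\subsection{aPRG in a fixed metric}

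To run aPRG in a diagonal metric $H$ means to apply \eqref{aprg} in the
variables $\sqrt{H_i}\,x_i$.

\begin{prop}\label{prop:aprg}
Assume (C1) and (C2), and let $h\le H\le\vartheta h$ entrywise. Then aPRG in the
metric $H$, with $\tau=1/3$ and $y_0=x_0$, satisfies
\[
\|x_{n+1}-\xs\|_h\le2\sqrt\vartheta\,
\Bigl(1-\frac1{6\kappa\vartheta}\Bigr)^{n/2}\|x_0-\xs\|_h .
\]
\end{prop}
\begin{proof}
In the new variables, $F$ is $1$-Lipschitz and $\mu$-strongly monotone with
$\mu=1/(\kappa\vartheta)$. Put $\Delta_n=\|y_n-y_{n-1}\|$. As in
\cite[Section~3.1]{CLY26}, add the proximal inequality for $y_{n+1}$ tested at
$\xs$ to the one for $y_n$ tested at $y_{n+1}$. Keeping the strong monotonicity
term, we get for $n\ge1$
\begin{align*}
2\|x_{n+1}-\xs\|^2+2\tau\mu\|y_n-\xs\|^2\le{}&2\|x_n-\xs\|^2
+\tfrac12\|y_{n+1}-x_n\|^2-2\|y_n-x_n\|^2\\
&-2\Delta_{n+1}^2+\tau(\Delta_n^2+\Delta_{n+1}^2).
\end{align*}
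Now use
\[
\tfrac12\|y_{n+1}-x_n\|^2\le\Delta_{n+1}^2+\|y_n-x_n\|^2,\qquad
\|y_n-x_n\|^2+\tfrac{2\mu}3\|y_n-\xs\|^2\ge\tfrac\mu3\|x_n-\xs\|^2 .
\]
It follows that $\mathcal E_n=2\|x_n-\xs\|^2+\frac23\Delta_n^2$ satisfies
$\mathcal E_{n+1}\le(1-\mu/6)\mathcal E_n$. Finally,
$\|y_1-\xs\|\le\frac43\|x_0-\xs\|$ gives $\mathcal E_1\le8\|x_0-\xs\|^2$.
Returning to the $h$-norm costs the factor $\sqrt\vartheta$.
\end{proof}

The choice $H=\Lambda\one$, $\vartheta=\Lambda$ is aPRG with the scalar step
size $1/(3\Lambda)$. Together with Theorem~\ref{thm:upper}, it proves
Theorem~\ref{thm:main}(a).

\subsection{Random probing}

We combine stochastic diagonal estimation \cite{BKS07} with the fact that Jacobi
scaling at most squares the optimal condition number \cite{JLMSST23}.

\begin{prop}\label{prop:rand}
Assume (C1)--(C3), and let $\eps,\beta\in(0,1/2]$. Put
$J=\lceil\log_2(2\Lambda)\rceil$. A randomized method reaches \eqref{goal} with
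probability at least $1-\beta$, using
\[
O\bigl(\kappa J\log(dJ/\beta)+\kappa^2\log(\kappa/\eps)\bigr)
\]
evaluations.
\end{prop}
\begin{proof}
Suppose $H\ge h$, and put $\varrho_i=h_i/H_i\le1$. With entrywise products,
define
\[
v(u)=\tfrac12H^{-1/2}\bigl(F(H^{-1/2}u)-F(-H^{-1/2}u)\bigr).
\]
By \eqref{class}, $v_i$ is odd and $\sqrt{\varrho_i}$-Lipschitz, and its slope
in $u_i$ lies in $[\varrho_i/\kappa,\varrho_i]$. For a standard Gaussian vector
$u$, the Poincar\'e inequality gives $\mathbb Ev_i^2\le\varrho_i$.

Let $\bar v_i$ be $v_i$ clipped to $[-\kappa^{-1/2},\kappa^{-1/2}]$. Let
$\iota_i$ be the indicator of $|v_i|\ge\kappa^{-1/2}$, and put
$X_i=\kappa u_i\bar v_i+\iota_i$. Gaussian integration by parts and Chebyshev's
inequality give
\[
\mathbb EX_i=\mathbb E\bigl[\kappa(1-\iota_i)\partial_iv_i+\iota_i\bigr]
\in[\varrho_i,\,2\kappa\varrho_i].
\]
Since $|X_i|\le\sqrt\kappa|u_i|+1$, the variable $X_i$ is sub-Gaussian with
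scale $O(\sqrt\kappa)$. Take $O(\kappa\log(dJ/\beta))$ independent samples. With
probability at least $1-\beta/J$, all sample means $\bar X_i$ are within $1/4$
of their expectations. On this event the update $H_i'=(\bar X_i^++1/4)H_i$
satisfies
\[
h\le H'\le2\kappa h+H/2 .
\]
Starting from $H=\Lambda\one$, we obtain $h\le H\le5\kappa h$ after $J$ updates.
Now apply Proposition~\ref{prop:aprg}.
\end{proof}

For example, take $\Lambda=\kappa^2$, $\eps=1/16$, and the dimension given by
Theorem~\ref{thm:main}(b). A randomized method succeeds with probability $0.99$
after $O(\kappa^2\log\kappa)$ evaluations. Every deterministic method needs
$\Omega(\kappa^3/\log^2\kappa)$ evaluations in the worst case.

\section{Conclusions and further directions}\label{sec:concl}

Under (C1)--(C3) and in high dimension, the deterministic complexity of an MVI
is $\kappa\min\{\Lambda,\kappa^2\}\log(1/\eps)$, up to logarithmic factors. Up
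to these factors, coordinatewise rules improve on a scalar step in the worst
case only when the range of the weights exceeds $\kappa^2$. Beyond that point, a
reflected method with capped growth removes the polynomial dependence on the
range.

The logarithmic gap between the bounds remains open. Algorithm~\ref{alg} needs
upper bounds on $\kappa$ and $\Lambda$. Its constants were chosen to keep the
proof short, and we have not tested it numerically. The hard operator is
nonsymmetric and is accessed only through its values. The lower bound therefore
makes no claim for gradient operators, for saddle point operators, or for
matrices whose entries can be read.

\end{document}
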